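\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}

\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\blockdiag}{blockdiag}

\title{\LARGE \bf Generic self-excitation of online data-driven control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The encrypted data-driven controller of Alexandru, Tsiamis and Pappas appends its own closed-loop samples to a Hankel matrix that may be too poor to represent the system. It uses no probing signal. We ask whether this repairs the data, for a noise-free linear system with $m$ inputs. First, we show that it never does if there are fewer than $m$ offline columns. Second, we prove that $m$ columns suffice for almost every offline trajectory and start-up input: the rank then grows by one with each new column until the data represent the system, so no input signal could finish sooner. This holds for every regularization weight and every reference, including zero. It covers every minimal single-input system, and almost every multi-input system provided the penalty on past inputs is at least the input cost. Finally, for small regularization and noise, we show that the resulting gain is close to the one obtained from rich data, and that a scalar which the client already decrypts reveals when to stop collecting. The proof extends the controller to complex data, where its poles act as probing pulses.
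\end{abstract}

\section{Introduction}
\label{sec:introduction}

Data-driven predictive control replaces a model by a matrix of recorded trajectories. The replacement is exact when the columns span all trajectories of the system of a given length, which is usually guaranteed by a long, persistently exciting experiment~\cite{Willems,Coulson}. A client who outsources control to a cloud service may not have such an experiment. The server cannot easily design one either, since it sees only ciphertexts, on which rank tests and kernel computations are expensive.

The encrypted controller of~\cite{ATP} takes a simple approach. It solves a regularized least-squares problem on the available data, applies the first input, and appends the latest samples as a new column. One stated purpose is to compensate for insufficient offline data, and the evidence offered for this is empirical. There is reason for doubt. Each input is a linear combination of inputs already in the matrix, and data generated by a fixed feedback law satisfy that law, which limits their rank. In this work, we ask how little offline data the controller needs in order to complete its own data set, and how long this takes.

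\subsection{Related work}
\label{subsec:related}

The fundamental lemma~\cite{Willems} and its extension to several data sets~\cite{Multiple} give sufficient conditions on the input for the data to represent the system. The result closest to ours is the online experiment design of van Waarde~\cite{vanWaarde}. It chooses each input from the left kernel information of the current Hankel matrix, so that every new column raises the rank. Later work treats systems of unknown order~\cite{Shortest} and quantitative richness under disturbances~\cite{Wang}, and explicit pulse inputs are given in~\cite{Alsalti}. In these works the input is chosen in order to excite the system. Here it is dictated by a tracking cost, and no freedom remains after start-up.

Predictive controllers that update their data online usually assume or enforce excitation. The convergence analysis in~\cite{Baros} assumes persistency of excitation at all times, and the experiments in~\cite{Chiuso} add noise to the input. The work~\cite{Sasfi} interprets the regularized controller as a soft projection, bounds its bias for rich data, and recommends probing or selective updates in closed loop. We use this projection viewpoint. It is classical that switching among enough prescribed regulators can restore closed-loop identifiability~\cite{Soderstrom}. In our setting the successive gains are determined by the trajectory itself, and the difficulty is to prove that they vary enough. To our knowledge, this has not been shown for the online controller of~\cite{ATP}, even without a bound on the time.

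\subsection{Contributions}
\label{subsec:contributions}

We analyze Algorithm~1 of~\cite{ATP} without modifying it. For a system with $m$ inputs, our contributions are the following:
\begin{itemize}
\item Show that $m$ offline columns are necessary, and give further lower bounds when the past inputs are matched exactly or the gain is frozen (Proposition~\ref{prop:obstructions}).
\item Prove that, for generic noise-free data, $m$ columns suffice and every online column raises the rank until it is maximal (Theorem~\ref{thm:rank}). For $m=1$ this covers all minimal systems. For $m\ge2$ it covers almost all systems, under Assumption~\ref{assum:weights} on the weights. The controller thus attains the rank growth of~\cite{vanWaarde} without any input design.
\item Deduce, for small regularization and noise, a closeness result that needs no persistently exciting offline data, and a stopping rule for the encrypted protocol (Theorem~\ref{thm:closeness} and Section~\ref{sec:extensions}).
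\end{itemize}

\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\mbf x\|_{\mbf P}^2:=\mbf x^\T\mbf P\mbf x$. Transposition never involves complex conjugation. A property holds for \emph{generic} values of a parameter if it holds outside the zero set of a nonzero polynomial. It then holds with probability one whenever the parameter has a density.

\section{Problem formulation}
\label{sec:formulation}

Consider a minimal (controllable and observable) system of order $n\ge1$,
\begin{equation}\label{eq:system}
\mbf x_{t+1}=\mbf A\mbf x_t+\mbf B\mbf u_t,\qquad \mbf y_t=\mbf C\mbf x_t,
\end{equation}
with $\mbf u_t\in\mbb R^m$ and $\mbf y_t\in\mbb R^p$. Fix horizons $M\ge n$ and $N\ge1$, and let $L:=M+N$. A \emph{window} is an input-output trajectory of length $L$. Its positions $0,\dots,M-1$ form the past and the others form the future. We stack a window in the order past inputs, past outputs, future inputs, future outputs. The windows form a subspace $\mc B$ of dimension
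\[
d:=mL+n .
\]
The matrix $\mbf E^\T$ extracts the input at position $M$.

\noindent\textbf{Data. }
The offline data are one trajectory of length $S+L-1$. Its $S$ consecutive windows are the columns of the Hankel matrix $\mbf H_0$. The online trajectory starts from a state $\mbf x_0$, with start-up inputs $\mbf u_0,\dots,\mbf u_{M-1}$ that~\cite{ATP} selects at random. We collect the offline initial state, the offline inputs and the start-up inputs in a vector $\bm\theta$. Let $\mbf h_j$ be the online window that covers the times $j,\dots,j+L-1$, and let
\[
\mbf H_k:=\begin{bmatrix}\mbf H_0&\mbf h_0&\cdots&\mbf h_{k-1}\end{bmatrix}.
\]
When $\mbf u_t$ is computed, $k(t):=\max(0,t-L+1)$ online columns are available.

\noindent\textbf{Controller. }
Fix costs $\bar{\mbf Q},\bar{\mbf R}\succ0$, penalties $\lambda_u,\lambda_y>0$ and a regularization weight $\lambda_g$. Let $\bar{\mbf u}_t,\bar{\mbf y}_t$ stack the last $M$ inputs and outputs, let $\mbf r_t\in\mbb R^{pN}$ be the reference over the horizon, and define
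\[
\mbf P:=\blockdiag(\lambda_u\mbf I,\ \lambda_y\mbf I,\ \mbf I_N\otimes\bar{\mbf R},\ \mbf I_N\otimes\bar{\mbf Q}),\qquad
\bm\omega_t:=(\bar{\mbf u}_t,\bar{\mbf y}_t,\mbf 0,\mbf r_t).
\]
At each time $t\ge M$, the controller minimizes $\|\mbf H_{k(t)}\mbf g-\bm\omega_t\|_{\mbf P}^2+\lambda_g\|\mbf g\|_2^2$ over $\mbf g$ and applies $\mbf E^\T\mbf H_{k(t)}\mbf g$. That is,
\begin{equation}\label{eq:law}
\mbf u_t=\mbf K_{k(t)}\bm\omega_t,\qquad
\mbf K_k:=\mbf E^\T\mbf H_k\mbf M_k^{-1}\mbf H_k^\T\mbf P,\qquad
\mbf M_k:=\mbf H_k^\T\mbf P\mbf H_k+\lambda_g\mbf I .
\end{equation}
In~\cite{ATP}, $\lambda_g>0$. We also allow $\lambda_g=0$, with a pseudo-inverse when $\mbf M_k$ is singular.

\noindent\textbf{Richness requirement. }
We call $\mbf H_k$ \emph{complete} if $\range\mbf H_k=\mc B$, or equivalently $\rank\mbf H_k=d$. For $S\le d$, no choice of inputs achieves this with fewer than
\[
k^\ast:=d-S
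\]
online columns.

\section{Self-excitation of the online controller}
\label{sec:main}

\subsection{Necessary amount of offline data}

We begin with three obstructions. The first applies to~\eqref{eq:law}, and the others apply to natural variants of it.

\begin{proposition}\label{prop:obstructions}
Suppose that $\mbf H_k$ is complete for some $k$.
\begin{enumerate}
\item[(a)] If $\mbf u_t=\mbf E^\T\mbf H_{k(t)}\mbf g_t$ for all $t\ge M$ and some vectors $\mbf g_t$, then $S\ge m$.
\item[(b)] If, in addition, the past inputs of $\mbf H_{k(t)}\mbf g_t$ always equal $\bar{\mbf u}_t$, then $S\ge m(M+1)$.
\item[(c)] If the reference is zero and $\mbf u_t=\mbf K\bm\omega_t$ for all $t\ge M$ and a fixed $\mbf K$, then $S\ge mN$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mbf D^\T$ extract the input at position $M$ in case (a), and the inputs at positions $0,\dots,M$ in case (b). Then $\mbf D^\T\mbf h_j=\mbf D^\T\mbf H_{k(M+j)}\mbf g_{M+j}$, and $k(M+j)\le j$. By induction, $\range(\mbf D^\T\mbf H_k)=\range(\mbf D^\T\mbf H_0)$ for all $k$. This space has dimension at most $S$, while $\mbf D^\T\mc B$ has dimension $m$, respectively $m(M+1)$.

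In case (c), $\mbf h_j$ is a fixed linear function of $(\mbf x_j,\mbf u_j,\dots,\mbf u_{j+M-1})$. Hence $d\le S+mM+n$.
\end{proof}

Case (b) is the usual formulation~\cite{Coulson}, where the past inputs enter as a hard constraint. In~\cite{ATP} this constraint was turned into a penalty to accommodate noise and encryption errors. The next result shows that the change has a further benefit.

\subsection{Rank growth}

For systems with several inputs we use a condition on the weights.

\begin{assumption}[Input penalty]\label{assum:weights}
If $m\ge2$, then $\lambda_u\ge\|\bar{\mbf R}\|_2$.
\end{assumption}

The penalty is meant to be large, since it replaces a constraint. The example in~\cite{ATP} has $\lambda_u=1$ and $\bar{\mbf R}=10^{-3}\mbf I$.

\begin{theorem}\label{thm:rank}
Fix the dimensions, the horizons, and weights $\bar{\mbf Q},\bar{\mbf R},\lambda_u,\lambda_y$ that satisfy Assumption~\ref{assum:weights}. The following holds for every minimal system~\eqref{eq:system} if $m=1$, and for generic $(\mbf A,\mbf B,\mbf C)$ if $m\ge2$. For every $S\ge m$, every $\lambda_g\ge0$, every $\mbf x_0$ and every fixed reference sequence, the controller~\eqref{eq:law} yields, for generic $\bm\theta$,
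\begin{equation}\label{eq:rank}
\rank\mbf H_k=\min(S+k,\ d)\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

Both the threshold $S=m$ and the number $k^\ast$ of online columns are optimal. An offline experiment of length $L+m-1$ suffices, whereas the persistency of excitation assumed in~\cite{ATP} requires length at least $(m+1)(L+n)-1$. For the dimensions of the two-zone example there ($m=n=2$, $L=8$), these lengths are $9$ and $29$. With $9$ samples, the data become complete after $16$ online columns.

The proof is given in Appendix~\ref{app:rank}. Its idea is easiest to see for $m=S=1$ and $\lambda_g=0$. The minors of $\mbf H_k$ are rational functions of $\bm\theta$, so it suffices to find one point where they do not vanish, and this point may be complex. With a single offline column $\mbf v$, the first $N$ controlled inputs are
\[
u_t=\frac{(\mbf E^\T\mbf v)(\mbf v^\T\mbf P\bm\omega_t)}{\mbf v^\T\mbf P\mbf v}.
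\]
Over the reals this gain is bounded. Over the complex numbers the denominator can tend to zero while the numerator does not. Each input then dwarfs the preceding one, and the rescaled trajectory tends to a pulse applied to a system at rest. The first online column removes the pole. From then on the pulse moves through the window and produces a triangular array of columns, whatever the later inputs are. For several inputs, we arrange one pole per input and make them act in turn. The triangular structure is that of pulse experiments~\cite{Alsalti}, and following a rational recursion through a pole is familiar from singularity confinement~\cite{Grammaticos}.

\subsection{Closeness to the controller with rich data}

Let $\bm\Pi_{\mc B}$ be the $\mbf P$-orthogonal projector onto $\mc B$, and let $\mbf K^\ast:=\mbf E^\T\bm\Pi_{\mc B}$. This is the limit of the gain in~\eqref{eq:law} as $\lambda_g\to0$ when the data are complete. By~\cite[Theorem~1]{ATP}, $\mbf K^\ast\bm\omega_t$ tends to the first input of the finite-horizon LQR problem as $\lambda_u=\lambda_y\to\infty$.

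In the encrypted protocol, the client decrypts and inverts the Schur complement of $\mbf M_k$ in $\mbf M_{k+1}$, which is
\begin{equation}\label{eq:schur}
s_k=\frac{\det\mbf M_{k+1}}{\det\mbf M_k}
=\lambda_g+\min_{\mbf g}\left(\|\mbf h_k-\mbf H_k\mbf g\|_{\mbf P}^2+\lambda_g\|\mbf g\|_2^2\right).
\end{equation}
We say that a run has \emph{error level} $\epsilon$ if every measured output, offline or online, and every computed input is perturbed by a vector of norm at most $\epsilon$. The input that is recorded is the one actually applied.

\begin{theorem}\label{thm:closeness}
Let $S\le d$. Fix the system, the horizons, $\mbf P$, $\mbf x_0$, the reference, and a vector $\bm\theta$ such that~\eqref{eq:rank} holds for the noise-free run with $\lambda_g=0$. There are constants $c_1,c_2>0$, depending on these choices, such that for $0<\lambda_g\le c_1$ and error level $\epsilon\le c_1$:
\begin{enumerate}
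\item[(a)] $\|\mbf K_{k^\ast}-\mbf K^\ast\|_2\le c_2(\lambda_g+\epsilon)$.
\item[(b)] $s_k\ge c_1$ for $0\le k<k^\ast$, and $s_{k^\ast}\le c_2(\lambda_g+\epsilon^2)$.
\item[(c)] If $\epsilon=0$, then $\|\mbf K_k-\mbf K^\ast\|_2\le c_2\lambda_g$ for all $k\ge k^\ast$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:closeness}. For the systems in Theorem~\ref{thm:rank} and $S\ge m$, the hypothesis holds for generic $\bm\theta$.

\begin{remark}\label{rem:limits}
These results do not bound the conditioning of $\mbf H_{k^\ast}$ uniformly. The constants can deteriorate near the exceptional set of $\bm\theta$, and we claim no uniformity in the horizons or the penalties. Some exceptions are unavoidable: if $\mbf x_0$, the start-up inputs and the reference are zero, then every online column is zero.
\end{remark}

\section{Extensions}
\label{sec:extensions}

We describe two uses of Theorem~\ref{thm:closeness} in the encrypted protocol, under the hypotheses of that theorem.

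\subsection{Detecting completion and the system order}
For rich data, \cite[Lemma~1]{ATP} shows that the Schur complement is of order $\lambda_g$. Part (b) shows that it stays bounded away from zero until the data are complete. Hence, for all sufficiently small $\lambda_g$ and $\epsilon$, the first index $k$ with $s_k<\sqrt{\lambda_g+\epsilon^2}$ is $k^\ast$. The client detects completion with one scalar comparison per step, and also obtains the order $n=S+k^\ast-mL$.

\subsection{Stopping the collection privately}
The server's update can be written as
\[
\mbf M_{k+1}^{-1}=\begin{bmatrix}\mbf M_k^{-1}&\mbf 0\\ \mbf 0&0\end{bmatrix}+\frac1{s_k}\mbf q_k\mbf q_k^\T,\qquad
\mbf q_k:=\begin{bmatrix}-\mbf M_k^{-1}\mbf H_k^\T\mbf P\mbf h_k\\ 1\end{bmatrix}.
\]
From $k^\ast$ onward, let the client return an encryption of zero in place of $1/s_k$. In exact arithmetic, the stored inverse is then only padded with zeros, so the gain remains $\mbf K_{k^\ast}$ and the bound in (a) continues to hold. The server receives fresh ciphertexts on the same schedule as before. By the semantic security argument of~\cite{ATP}, these messages do not reveal $k^\ast$ to a semi-honest server. We do not analyze the accumulation of encryption errors in the stored inverse.

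\section{Conclusions and future work}
\label{sec:conclusions}

For generic noise-free data and the systems covered by Theorem~\ref{thm:rank}, the online controller of~\cite{ATP} completes its own data set as fast as any experiment could, starting from one offline column per input. Proposition~\ref{prop:obstructions} shows that this relies on the soft matching of past inputs and, for a zero reference and $N\ge2$, on updating the gain.

Two questions remain open. We do not know whether Theorem~\ref{thm:rank} holds for every minimal multi-input system, or without Assumption~\ref{assum:weights}. A quantitative version, with a lower tail bound for the smallest singular value of $\mbf H_{k^\ast}$ under random data, would also indicate how small $\lambda_g$ and the encryption errors have to be.

\appendices

\section{Proof of rank growth}
\label{app:rank}

We first reduce Theorem~\ref{thm:rank} to the construction of one successful run on complex data. We then construct such a run for single-input systems, and add the other inputs one at a time.

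\subsection{Notation and preliminaries}

Systems and weights remain real, but trajectories may now be complex, and $\mc B$ denotes the space of complex windows. We use the bilinear form $\langle\mbf a,\mbf b\rangle:=\mbf a^\T\mbf P\mbf b$. A subspace $\mc U$ with basis matrix $\mbf H$ is \emph{nondegenerate} if $\mbf H^\T\mbf P\mbf H$ is invertible. In that case the projector $\bm\Pi_{\mc U}:=\mbf H(\mbf H^\T\mbf P\mbf H)^{-1}\mbf H^\T\mbf P$ depends only on $\mc U$, and does so continuously. A subspace with a real basis is always nondegenerate.

Let $S\le d$. Among the $S$-dimensional subspaces of $\mc B$, consider the column spaces of $S$-column Hankel matrices of complex trajectories. Let $\mc K_S$ be the closure of this family in the Grassmannian.

\begin{definition}[Witness]\label{def:witness}
Given $\mc U_0\in\mc K_S$ and complex start-up inputs, run system~\eqref{eq:system} from $\mbf x_0=\mbf 0$ with zero reference and
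\begin{equation}\label{eq:run}
\mbf u_t=\mbf E^\T\bm\Pi_{\mc U_{k(t)}}\bm\omega_t\quad(t\ge M),\qquad \mc U_{k+1}=\mc U_k+\spn\{\mbf h_k\}.
\end{equation}
The run is a \emph{witness of size $S$} if $\mc U_k$ is nondegenerate and has dimension $S+k$ for $k=0,\dots,d-S$.
\end{definition}

\begin{lemma}\label{lem:generic}
Suppose that a minimal system has a witness of size $S$. Then:
\begin{enumerate}
\item[a)] It has a real witness of size $S$. Moreover, for every $\lambda_g\ge0$, $\mbf x_0$ and reference, \eqref{eq:rank} holds for generic $\bm\theta$.
\item[b)] A generic system of the same dimensions has a witness of size $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\mbf A,\mbf B,\mbf C,\bm\theta,\mbf x_0,\lambda_g$ and the finitely many relevant reference values $\mbf r$ as complex variables. Call a point \emph{regular} if, in the recursion~\eqref{eq:law}, both $\mbf M_k$ and $\mbf H_k^\T\mbf P\mbf H_k$ are invertible for $k=0,\dots,k^\ast$.

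The regular points form a set $\{F\ne0\}$ for a real polynomial $F$. Indeed, suppose that the conditions before index $k$ define a set $\{F_k\ne0\}$, on which the entries of $\mbf H_k$ are polynomials divided by powers of $F_k$. This holds for $k=0$ with $F_0=1$. Multiplying $F_k$ by the numerators of the two determinants at index $k$ gives a polynomial $F_{k+1}$ with the same property.

\textbf{Proof of a). }The nondegeneracy and dimension conditions in Definition~\ref{def:witness} are open in $\mc U_0$. We may therefore assume that $\mc U_0$ is the column space of an actual Hankel matrix. This gives a regular point $(\bm\theta,\mbf x_0,\mbf r,\lambda_g)=(\bm\theta_0,\mbf 0,\mbf 0,0)$. A nonzero polynomial in $\bm\theta$ cannot vanish at all real points, so there is a real witness.

Now fix $\mbf x_0,\mbf r,\lambda_g$. For large $\alpha$, the point $(\bm\theta_0,\mbf x_0/\alpha,\mbf r/\alpha,\lambda_g/\alpha^2)$ is regular by continuity. Multiplying all signals by $\alpha$ and $\lambda_g$ by $\alpha^2$ leaves the gains in~\eqref{eq:law} unchanged, so $(\alpha\bm\theta_0,\mbf x_0,\mbf r,\lambda_g)$ is regular. Thus $F$ is a nonzero polynomial in $\bm\theta$. Wherever it is nonzero, $\mbf H_{k^\ast}$ has $d$ independent columns, which implies~\eqref{eq:rank}.

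\textbf{Proof of b). }Evaluated at $(\bm\theta_0,\mbf 0,\mbf 0,0)$, $F$ is a nonzero polynomial in $(\mbf A,\mbf B,\mbf C)$. Minimality is also generic.
\end{proof}

We construct witnesses for \emph{special systems}, which are minimal systems with $\mbf B=[\,\mbf b\ \ \mbf 0\ \cdots\ \mbf 0\,]$. We call their inputs $2,\dots,m$ \emph{idle}. In controller canonical coordinates the state is $(\xi_t,\dots,\xi_{t+n-1})$, and the first input equals $\xi_{t+n}$ plus a linear function of the state. By observability, trajectories of length $T\ge L$ are thus in linear bijection with $m$ free scalar sequences: $\xi_0,\dots,\xi_{T+n-1}$ and the idle inputs. A trajectory is \emph{exponential} with ratio $\rho\ne0$ if each free sequence is a multiple of $\rho^t$.

\begin{lemma}\label{lem:closure}
For a special system, $\mc K_1$ contains every line in $\mc B$. If $\mc U\in\mc K_S$ and $\mbf v\notin\mc U$ is the first window of an exponential trajectory, then $\mc U+\spn\{\mbf v\}\in\mc K_{S+1}$.
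\end{lemma}

\begin{proof}
The first claim is immediate. For the second, by continuity we may assume that $\mc U$ is spanned by the $S$ windows of a trajectory $\mbf w$. Solving a scalar recursion for each free sequence gives a trajectory $\tilde{\mbf w}$, longer by one sample, with $\tilde{\mbf w}_{t+1}-\rho\tilde{\mbf w}_t=\mbf w_t$. Add $\eta\tilde{\mbf w}$ to the exponential trajectory, and let $\mbf c_0,\dots,\mbf c_S$ be the windows of the sum. For $\eta\ne0$, the differences $\mbf c_{j+1}-\rho\mbf c_j$ span $\mc U$. Hence the column space is $\mc U+\spn\{\mbf c_0\}$, and $\mbf c_0\to\mbf v$ as $\eta\to0$.
\end{proof}

\subsection{Single-input systems}

\begin{lemma}\label{lem:single}
Every minimal single-input system has a witness of each size $S\in\{1,\dots,d\}$.
\end{lemma}

\begin{proof}
Identify a window with its $d=L+n$ values of $\xi$. Let $\mc T_j$ be the $j$-dimensional space of windows whose first $d-j$ values vanish. The Vandermonde determinant shows that any $l\le d$ nonzero exponential windows with distinct ratios are independent modulo $\mc T_{d-l}$. In particular, $\mc B\in\mc K_d$ by Lemma~\ref{lem:closure}, which settles $S=d$. Assume from now on that $S<d$.

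\textbf{Step a) Choice of the offline space. }Let $\phi_0$ and $\phi_{-1}$ be the functionals on $\mc B$ that read the inputs at positions $M$ and $M-1$. They are represented, through $\langle\cdot,\cdot\rangle$, by nonzero real vectors $\mbf p_0,\mbf p_{-1}\in\mc B$.

Choose $S-1$ real exponential windows with distinct ratios whose span $\mc E$ contains neither $\mbf p_0$ nor $\mbf p_{-1}$. This can be done one window at a time. If $\mc E'$ is the current span, take the next window outside the two proper subspaces $\mc E'+\spn\{\mbf p_i\}$. This excludes only finitely many ratios.

Let $\mc W$ be the orthogonal complement of $\mc E$ in $\mc B$. Neither functional vanishes identically on $\mc W$. The space $\mc E\oplus\mc T_{d-S}$ has dimension $d-1$, so it does not contain $\mc W$. Hence there is a real $\mbf z\in\mc W$ with
\[
\mbf z\notin\mc E\oplus\mc T_{d-S},\qquad \phi_0(\mbf z)\ne0,\qquad\phi_{-1}(\mbf z)\ne0 .
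\]
Let $\mbf f$ be the projection onto $\mc W$ of a real generator of $\mc T_1$. Then $\mbf f\ne\mbf 0$ and $\mbf f\in\mc E+\mc T_1$, so $\mbf z$ and $\mbf f$ are independent. For $a\in\mbb C$, define
\[
\mbf v:=\mbf z+a\mbf f,\qquad\delta:=\langle\mbf v,\mbf v\rangle,\qquad\mc U_0:=\mc E\oplus\spn\{\mbf v\}.
\]
By Lemma~\ref{lem:closure}, $\mc U_0\in\mc K_S$. The real quadratic $\delta(a)$ is positive for real $a$, so it has a nonreal root $a_0$. At $a_0$ we have $\phi_i(\mbf v)=\phi_i(\mbf z)+a_0\phi_i(\mbf f)\ne0$, because $\phi_i(\mbf z)\ne0$ and both coefficients are real. Finally,
\begin{equation}\label{eq:realflag}
\mc U_0+\mc T_k=\mc E\oplus\spn\{\mbf z\}\oplus\mc T_k,\qquad 1\le k\le d-S .
\end{equation}
This space has dimension $S+k$, has a real basis, and does not depend on $a$.

\textbf{Step b) The pole creates a pulse. }Use the start-up inputs $(0,\dots,0,1)$ and let $a\to a_0$ with $a\ne a_0$. Then $\mc U_0$ is nondegenerate, and for $M\le t\le L-1$,
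\[
u_t=\phi_0(\bm\Pi_{\mc E}\bm\omega_t)+\delta^{-1}\phi_0(\mbf v)\langle\mbf v,\bm\omega_t\rangle .
\]
Suppose that $u_{t-1}\ne0$ and $u_s/u_{t-1}\to0$ for all $s<t-1$, as is the case for $t=M$. The outputs in $\bm\omega_t$ depend only on these earlier inputs. Therefore $\bm\omega_t/u_{t-1}$ tends to the unit vector at the last past input, and
\[
\delta\,u_t/u_{t-1}\ \to\ \lambda_u\,\phi_0(\mbf v)\,\phi_{-1}(\mbf v)\big|_{a=a_0}\ne0 .
\]
So the same supposition holds at time $t+1$. By induction, $u_s/u_{L-1}\to0$ for all $s<L-1$.

\textbf{Step c) The pulse fills the remaining dimensions. }Divide the online trajectory by $u_{L-1}$. This preserves~\eqref{eq:run} and the spaces $\mc U_k$. The inputs up to time $L-1$ now tend to $(0,\dots,0,1)$, so $(\xi_0,\dots,\xi_{d-1})\to(0,\dots,0,1)$.

Let $1\le k\le d-S$, and suppose that the inputs up to time $L-2+k$ converge. For $j<k$, the window $\mbf h_j$ then tends to a vector in $\mc T_{j+1}\setminus\mc T_j$. Hence the $S+k$ generators of $\mc U_k$ tend to a basis of the nondegenerate space~\eqref{eq:realflag}. For $a$ near $a_0$, the space $\mc U_k$ is therefore nondegenerate of dimension $S+k$. Its projector converges, and so does $u_{L-1+k}$. By induction on $k$, every $a\ne a_0$ close enough to $a_0$ gives a witness.
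\end{proof}

\subsection{Adding an input}

For an idle input with cost $R$, the bilinear form on its windows $\mbb C^L$ is diagonal, with weights $w_j=\lambda_u$ for $0\le j<M$ and $w_j=R$ for $M\le j<L$. The next lemma provides the pole for this input.

\begin{lemma}\label{lem:root}
If $0<R\le\lambda_u$, there is $\rho_0\in\mbb C$ such that
\begin{equation}\label{eq:root}
\sum_{j=0}^{L-1}w_j\rho_0^{2j}=0,\qquad
\sum_{j=0}^{l-1}w_j\rho_0^{2j}\ne0\quad(1\le l<L),\qquad
\rho_0^N\notin\mbb R .
\end{equation}
\end{lemma}

\begin{proof}
If $R=\lambda_u$, take $\rho_0=e^{i\pi/L}$. Otherwise, the product of the roots of $\sum_jw_jz^j$ has modulus $\lambda_u/R>1$. Take a root $z$ with $|z|>1$ and let $\rho_0^2=z$. The sum of the first $l$ terms equals $\lambda_u(z^l-1)/(z-1)$ for $l\le M$, and $-Rz^l(z^{L-l}-1)/(z-1)$ for $l>M$. Neither vanishes. Multiplying the equation for $z$ by $z-1$ gives
\[
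z^M\left(\lambda_u+R(z^N-1)\right)=\lambda_u .
\]
If $\rho_0^N$ were real, then $z^N>1$, and the left side would have modulus greater than $\lambda_u$.
\end{proof}

\begin{lemma}\label{lem:add}
Let $\bar{\mbf R}$ be diagonal, with last entry $R\le\lambda_u$. Consider a special system with $m\ge2$ inputs. If the system obtained by deleting the last input has a witness of size $S'$, then the full system has witnesses of sizes $S'+L$ and $S'+1$.
\end{lemma}

\begin{proof}
Primes refer to the smaller system. We have $\mc B=\mc B'\oplus\mbb C^L$, and $\mbf P$ is block diagonal for this splitting. By Lemma~\ref{lem:generic}, take a \emph{real} witness of the smaller system. Let $k':=\dim\mc B'-S'$, and continue this run for all times, with $\mc U'_k=\mc B'$ for $k\ge k'$. Denote its windows by $\mbf a_j$ and its planned windows by $\hat{\mbf a}_t:=\bm\Pi_{\mc U'_{k(t)}}\bm\omega'_t$.

For the size $S'+L$, take $\mc U_0=\mc U_0'\oplus\mbb C^L$. This space is in $\mc K_{S'+L}$ by $L$ applications of Lemma~\ref{lem:closure}. If the last input is zero during start-up, it remains zero, and the other signals repeat the given witness.

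For the size $S'+1$, we need $k^\ast=k'+L-1$ online columns. Let
\[
\mbf v:=(1,\rho,\dots,\rho^{L-1})\in\mbb C^L,\qquad\delta:=\langle\mbf v,\mbf v\rangle,\qquad\mc U_0:=\mc U'_0\oplus\spn\{\mbf v\}\in\mc K_{S'+1}.
\]
We will give the last input a small amplitude $\eta$. Step a) defines its rescaled limit as $\eta\to0$, Step b) chooses $\rho$, and Step c) justifies the limit.

\textbf{Step a) The limiting recursion. }We define a scalar sequence $b_t$ with $(b_0,\dots,b_{M-1})=(0,\dots,0,1)$. Write
\[
\mbf b_j:=(b_j,\dots,b_{j+L-1}),\qquad\bm\nu_t:=(b_{t-M},\dots,b_{t-1},0,\dots,0)\in\mbb C^L .
\]
Let $\bm\Phi:\mc B'\to\mbb C^L$ be the linear map that vanishes on $\mc U_0'$ and sends $\mbf a_j$ to $\mbf b_j$ for $j<k'$. For $t\ge M$, set
\begin{equation}\label{eq:limit}
b_t:=\left[\bm\Phi\hat{\mbf a}_t+\bm\Pi_{\mc V_{k(t)}}(\bm\nu_t-\bm\Phi\hat{\mbf a}_t)\right]_M,\qquad
\mc V_k:=\spn\big(\{\mbf v\}\cup\{\mbf b_j-\bm\Phi\mbf a_j:\ k'\le j<k\}\big),
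\end{equation}
where $[\cdot]_M$ is the entry at position $M$. Since $\hat{\mbf a}_t\in\mc U'_{k(t)}$, we have
\begin{equation}\label{eq:coefficients}
\bm\Phi\hat{\mbf a}_t=\sum_{j<\min(k(t),k')}g_{t,j}\,\mbf b_j ,
\end{equation}
with real coefficients $g_{t,j}$ that do not depend on $\rho$. In particular, the right side of~\eqref{eq:limit} involves only $b_0,\dots,b_{t-1}$.

\textbf{Step b) Choice of $\rho$. }Let $\rho\to\rho_0$ with $\rho\ne\rho_0$, where $\rho_0$ satisfies~\eqref{eq:root}. Then $\delta\ne0$ and $\delta\to0$. Let $\tau:=L-1+k'$. For $M\le t\le\tau$ we have $\mc V_{k(t)}=\spn\{\mbf v\}$, so
\[
b_t=[\bm\Phi\hat{\mbf a}_t]_M+\delta^{-1}\rho^M\langle\mbf v,\bm\nu_t-\bm\Phi\hat{\mbf a}_t\rangle .
\]
Suppose that $b_{t-1}\ne0$ and $b_s/b_{t-1}\to0$ for $s<t-1$, as is the case for $t=M$. In~\eqref{eq:coefficients}, the sample $b_{t-1}$ occurs only as the last entry of $\mbf b_{t-L}$. Setting $g_{t,t-L}:=0$ for $t<L$, we obtain
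\[
\delta\,b_t/b_{t-1}\ \to\ \rho_0^{2M-1}\left(\lambda_u-g_{t,t-L}\,R\,\rho_0^N\right).
\]
The limit is nonzero, because $\lambda_u>0$, $g_{t,t-L}$ is real and $\rho_0^N$ is not. By induction, $b_s/b_\tau\to0$ for all $s<\tau$.

Divide the whole sequence by $b_\tau$, which preserves~\eqref{eq:limit} and the spaces $\mc V_k$. The windows $\mbf b_j$ with $j<k'$ end before time $\tau$, so $\bm\Phi\to\mbf 0$. Let $1\le l\le L-1$, and suppose that the samples up to time $\tau+l-1$ converge. Then the vectors $\mbf b_j-\bm\Phi\mbf a_j$, $k'\le j<k'+l$, tend to a triangular basis of the space $\mc T_l$ of vectors supported on the last $l$ positions.

The space $\spn\{\mbf v\}\oplus\mc T_l$ is the orthogonal sum of $\mc T_l$ and the line spanned by the first $L-l$ entries of $\mbf v$. At $\rho_0$, it is nondegenerate by the second condition in~\eqref{eq:root}. Therefore $\mc V_{k'+l}$ is nondegenerate of dimension $l+1$ for $\rho$ near $\rho_0$, and $b_{\tau+l}$ converges. This completes an induction on $l$.

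We now fix $\rho$ so that, for all $k\le k^\ast$, the generators of $\mc V_k$ in~\eqref{eq:limit} are independent and $\mc V_k$ is nondegenerate. We return to the original normalization $b_{M-1}=1$.

\textbf{Step c) The actual run. }Run~\eqref{eq:run} from $\mc U_0$. Use the start-up inputs of the real witness for the first $m-1$ inputs, and $(0,\dots,0,\eta)$ with $\eta\ne0$ for the last. Write the last input as $\eta\,b_t(\eta)$. We show by induction on $t\le L-1+k^\ast$ that, as $\eta\to0$, $b_t(\eta)\to b_t$ and the other signals tend to those of the real witness.

Assume this before time $t$, and let $k=k(t)$. Define $\mc U_k'(\eta)$, $\mc V_k(\eta)$, $\bm\omega'_t(\eta)$, $\bm\nu_t(\eta)$ and the map $\bm\Phi_\eta$ on $\mc U'_k(\eta)$ by the formulas above, using the signals of the actual run. For small $\eta$, a basis of $\mc U'_0$ together with the first $\min(k,k')$ windows $\mbf a_j(\eta)$ is a basis of $\mc U'_k(\eta)$. Eliminating the $\mc B'$ component of each column $\mbf h_j$ with $j\ge k'$ gives
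\[
\mc U_k=\left\{\big(\mbf a,\ \eta(\bm\Phi_\eta\mbf a+\mbf z)\big):\ \mbf a\in\mc U_k'(\eta),\ \mbf z\in\mc V_k(\eta)\right\}.
\]
The normal equations for projecting $\bm\omega_t=(\bm\omega_t'(\eta),\eta\bm\nu_t(\eta))$ onto $\mc U_k$ are
\begin{align*}
\langle\mbf a-\bm\omega'_t(\eta),\tilde{\mbf a}\rangle+\eta^2\langle\bm\Phi_\eta\mbf a+\mbf z-\bm\nu_t(\eta),\bm\Phi_\eta\tilde{\mbf a}\rangle&=0\qquad\text{for all }\tilde{\mbf a}\in\mc U'_k(\eta),\\
\langle\bm\Phi_\eta\mbf a+\mbf z-\bm\nu_t(\eta),\tilde{\mbf z}\rangle&=0\qquad\text{for all }\tilde{\mbf z}\in\mc V_k(\eta),
\end{align*}
where the second line has been divided by $\eta^2$. In the given bases, this is a square system of size $S'+1+k$ whose coefficients converge as $\eta\to0$. The limit is block triangular, and its diagonal blocks are the invertible Gram matrices of $\mc U'_k$ and $\mc V_k$. Hence, for small $\eta\ne0$, the space $\mc U_k$ is nondegenerate of dimension $S'+1+k$. Moreover, the solution tends to
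\[
\mbf a=\hat{\mbf a}_t,\qquad\mbf z=\bm\Pi_{\mc V_k}(\bm\nu_t-\bm\Phi\hat{\mbf a}_t).
\]
Reading the inputs at position $M$ and comparing with~\eqref{eq:limit} completes the induction. Every sufficiently small $\eta\ne0$ gives a witness of size $S'+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

It suffices to treat $m\le S\le d$. For $S>d$, the case $S=d$ shows that the first $d$ offline columns are generically independent. For $m=1$, combine Lemmas~\ref{lem:single} and~\ref{lem:generic}~a).

Let $m\ge2$. An orthogonal change of input coordinates preserves the penalty $\lambda_u\mbf I$, so we may assume that $\bar{\mbf R}$ is diagonal. Its entries are at most $\lambda_u$ by Assumption~\ref{assum:weights}. We claim that a special system has witnesses of all sizes $m,\dots,d$, and argue by induction on $m$, starting from Lemma~\ref{lem:single}.

The smaller system has witnesses of sizes $m-1,\dots,d-L$. Lemma~\ref{lem:add} then gives the sizes
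\[
m,\dots,d-L+1\qquad\text{and}\qquad m+L-1,\dots,d .
\]
These ranges leave no gap, because $d=mL+n\ge2L+m-1$. This proves the claim. By Lemma~\ref{lem:generic}~b), a generic system has witnesses of all these finitely many sizes, and Lemma~\ref{lem:generic}~a) gives~\eqref{eq:rank}. \hfill$\qedsymbol$

\section{Proof of closeness}
\label{app:closeness}

We prove Theorem~\ref{thm:closeness}. In the noise-free run with $\lambda_g=0$, the real matrices $\mbf H_0,\dots,\mbf H_{k^\ast}$ have full column rank. Hence $\mbf M_0,\dots,\mbf M_{k^\ast}$ are positive definite. It follows that these matrices, the gain $\mbf K_{k^\ast}$ and the window $\mbf h_{k^\ast}$ are smooth functions of $\lambda_g$ and of the finitely many errors involved, in a neighborhood of zero.

\textbf{Proof of (a). }At zero, $\mbf H_{k^\ast}$ is a basis of $\mc B$, so $\mbf K_{k^\ast}=\mbf K^\ast$. The bound follows from smoothness.

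\textbf{Proof of (b). }For $k<k^\ast$, the ratio $\det\mbf M_{k+1}/\det\mbf M_k$ is continuous and positive at zero, which gives the lower bound. For the upper bound, remove the measurement errors from $\mbf H_{k^\ast}$ and $\mbf h_{k^\ast}$, and call the results $\mbf H^\circ$ and $\mbf h^\circ$. They consist of true windows of the system, and $\mbf H^\circ$ is close to a fixed basis of $\mc B$. Thus $\mbf h^\circ=\mbf H^\circ\mbf g$ with $\|\mbf g\|_2=O(1)$, and $\|\mbf h_{k^\ast}-\mbf H_{k^\ast}\mbf g\|_{\mbf P}=O(\epsilon)$. Inserting this $\mbf g$ in~\eqref{eq:schur} gives $s_{k^\ast}=O(\lambda_g+\epsilon^2)$.

\textbf{Proof of (c). }Let $\mbf Z_k:=\mbf P^{1/2}\mbf H_k$. For small $\lambda_g$, the $d$-th singular value of $\mbf Z_{k^\ast}$ is at least a constant $\gamma>0$. Appending columns cannot decrease it, and $\range\mbf Z_k=\mbf P^{1/2}\mc B$ for all $k\ge k^\ast$. The symmetric matrix $\mbf Z_k\mbf M_k^{-1}\mbf Z_k^\T$ vanishes on the orthogonal complement of this range. On the range, its eigenvalues are $\sigma^2/(\sigma^2+\lambda_g)$ with $\sigma\ge\gamma$. Therefore
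\[
\|\mbf K_k-\mbf K^\ast\|_2\le\|\mbf P^{1/2}\|_2\,\|\mbf P^{-1/2}\|_2\,\lambda_g/\gamma^2 ,
\]
which is the claimed bound. \hfill$\qedsymbol$

\end{document}
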